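\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ba}{{\bar a}}
\newcommand{\V}{\mathbf V}
\newcommand{\D}{\mathbf D}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\sK}{\mathsf K}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\sP}{\mathsf P}
\newcommand{\sD}{\mathsf D}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact Decoupling of Non-Convex Generalized Linear Models\\ and Multi-Layer Networks in High Dimensions}
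\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution (SE) predicts that the estimate in a high-dimensional generalized linear model (GLM) behaves like a scalar denoiser applied to the true weights in independent Gaussian noise. Emami et al.\ proved this for averages over the coordinates, assuming that a message passing algorithm converges. We show that the prediction is an identity. For smooth, possibly non-convex losses and regularizers and correlated features, every stable, non-degenerate SE fixed point corresponds to exactly one stationary point of the empirical risk. With probability tending to one, this point \emph{equals}, in all coordinates at once, the denoiser applied to the true weights in i.i.d.\ Gaussian noise. Only three scalar parameters fluctuate. No convergence assumption is needed. Any $o(N)$ coordinates are asymptotically independent in total variation. The formula for the generalization error holds at each individual test input, and hence for arbitrary test distributions. The result is proved for all networks of independent Haar matrices joined by smooth componentwise maps.
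\end{abstract}

\section{Introduction}

A learned rule is often used on inputs that do not resemble its training data. To predict its error on such inputs, one needs to know more about the learned weights than their average behavior. This paper determines the law of the whole weight vector for the generalized linear model (GLM)
\[
y=\phi_{\rm out}(\av{x,w^0},d).
\]
Here $x\in\R^p$ is the feature vector, $w^0$ is the true weight vector, and $d$ is noise. From $N$ samples one computes a stationary point $\widehat w$ of the empirical risk
\begin{equation}\label{eq:erm}
\sum_{i=1}^N f_{\rm out}(y_i,\av{x_i,w})+\sum_{j=1}^p f_{\rm in}(w_j).
\end{equation}

Emami et al.\ \cite{emami} studied \eqref{eq:erm} for correlated Gaussian features with $p/N\to\beta$. They wrote the problem as a network of three Haar matrices and applied multi-layer vector approximate message passing (ML-VAMP). Assuming that the algorithm converges, they showed that the empirical law of the pairs $(w^0_j,\widehat w_j)$ is that of a scalar denoising problem, with parameters given by the state evolution (SE). This yields the generalization error for Gaussian test data with the same eigenvectors as the training data.

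Two questions remain. The first concerns non-convex problems. Does an SE fixed point describe an actual stationary point, and does it describe only one? The second concerns the accuracy of the scalar model. An empirical law is unchanged by any perturbation of $\widehat w$ of norm $o(\sqrt N)$. It therefore does not determine a given weight, the largest error, or the prediction at a given input.

\paragraph{Summary of Contributions.}
Our main result (Theorems~\ref{thm:main} and~\ref{thm:glm}) answers both questions. Take an SE fixed point that is stable and non-degenerate. These are conditions on two explicit matrices of fixed size, and they hold automatically when the loss and regularizer have positive curvature. With probability tending to one, exactly one stationary point matches this fixed point, and it satisfies
\begin{equation}\label{eq:headline}
\widehat w_j=\prox_{f_{\rm in}/\widehat\gamma}\big(\widehat m\,w^0_j+\widehat\tau\,g_j\big)\qquad\text{for all }j=1,\dots,p.
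\end{equation}
The $g_j$ are exactly i.i.d.\ standard normal, and there is no remainder term. The three scalars converge to their SE values, with fluctuations of order at most $N^{-1/2}$. We also obtain:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a coupling of $\widehat w$ to a vector with independent coordinates at Euclidean distance $O_P(1)$;
\item independence, in total variation, of any $o(N)$ coordinates; and
\item the generalization error for arbitrary test distributions, including non-Gaussian, low-rank and single-point distributions.
\end{enumerate}
The underlying theorem uses no objective function. It applies to message passing on any network of independent Haar matrices, of any depth.

\paragraph{Prior Work.}
An identity of the form \eqref{eq:headline} is classical when the estimator is rotationally equivariant, as in unregularized M-estimation \cite{elkaroui,zhao}. A general separable regularizer destroys that symmetry.

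For convex problems with rotationally invariant matrices, convergence of empirical laws was established under various conditions in \cite{gerbelot,lisur,tan}. The extension of VAMP to non-convex M-estimators with discontinuous denoisers is studied in \cite{liu}. For the Lasso with correlated Gaussian features, \cite{cmw} controls Lipschitz functions of $\widehat w/\sqrt p$ to accuracy about $N^{-1/4}$. Finer comparisons are available for the iterates of an algorithm whose matrix has independent entries, over a bounded or slowly growing number of steps. These include entrywise bounds \cite{han} and a dimension-free Gaussian coupling \cite{reeves}.

For non-convex GLMs with isotropic Gaussian features, \cite{vilucchio} computes the global minimum under the replicon condition. The works \cite{ams,ms} locate local minima through the exponential growth rate of their expected number. Here we compute the expected number of stationary points in an arbitrary set of typical points up to a factor $1+o(1)$. This precision is what identifies the full law.

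\paragraph{Approximate Message Passing and Planting.}
ML-VAMP and its SE come from \cite{rangan,pandit}. Their analysis uses the conditioning method of \cite{bolthausen,bayati}. Our stability condition is the multi-layer form of the replicon condition found for VAMP in \cite{takahashi}.

The proof conditions the matrices on having a prescribed fixed point. It then shows that message passing finds this planted point, so that at most one such point is counted. This idea is due to Huang \cite{huang}, who used it to compare the true and planted perceptron models on the exponential scale; see also \cite{cfm}. We evaluate the Kac--Rice density to constant order, using a minor expansion of the kind that underlies finite free convolution \cite{mss}. Finally we construct a transformation of an i.i.d.\ Gaussian array that has the same density. Since the latter has total mass one, existence and the law of the fixed point follow together.

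\section{System Model}\label{sec:model}

The training model is that of \cite{emami}. Convergence of an empirical law always means convergence in the Wasserstein metric $W_2$.

\medskip\noindent\textbf{Large system limit:}
We let $N\to\infty$ with $p/N\to\beta\in(0,\infty)$. The entries of $w^0$ converge empirically to $W^0$, with $\E(W^0)^2>0$.

\medskip\noindent\textbf{Training data:}
The data matrix is $X=U\diag(s_{\rm tr})V_0$. Here $U$ has i.i.d.\ $\mathcal N(0,1/p)$ entries and $V_0$ is an independent Haar orthogonal matrix. The entries of $s_{\rm tr}$ are bounded and converge empirically to $S_{\rm tr}\not\equiv0$. The noise is independent of $(U,V_0)$ and converges empirically to $D$. The link $\phi_{\rm out}$ has at most linear growth. It is continuous almost everywhere for the product of Lebesgue measure and the law of $D$.

\medskip\noindent\textbf{Test data:}
The test input is $x_{\rm ts}=V_0\T u$, where $u\in\R^p$ is independent of $V_0$ and of the training data. The law of $u$ is arbitrary, provided that $\|u\|$ is bounded in probability. The case treated in \cite{emami} is $u\sim\mathcal N(0,\diag(s_{\rm ts}^2)/p)$.

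\medskip\noindent\textbf{Generalization error:}
For a test loss $f_{\rm ts}$ and a postulated link $\phi$, put
\[
\psi(z,\widehat z)=\E f_{\rm ts}\big(\phi_{\rm out}(z,D),\phi(\widehat z)\big),\qquad
\mathcal E_{\rm ts}=\E\,\psi\big(\av{x_{\rm ts},w^0},\av{x_{\rm ts},\widehat w}\big).
\]

\section{Stationary Points via ML-VAMP}\label{sec:vamp}

\paragraph{Multi-Layer Representation.}
Following \cite{emami}, write $U=V_2S_{\rm mp}V_1$, where $V_1,V_2$ are Haar, $S_{\rm mp}$ is rectangular diagonal, and the three factors are independent. The map $w\mapsto Xw$ becomes
\[
z_0=w,\qquad p_\ell=V_\ell z_\ell\ \ (\ell=0,1,2),\qquad z_1=\diag(s_{\rm tr})p_0,\qquad z_2=S_{\rm mp}p_1 .
\]
There are four \emph{layers}: the penalty $f_{\rm in}$ on $z_0$, the two diagonal constraints, and the loss $f_{\rm out}$ on $p_2$. Each matrix $V_\ell$ is a \emph{link} with two \emph{ports}. Port $(\ell,-)$ carries $z_\ell$ and port $(\ell,+)$ carries $p_\ell$.

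For a port $a$, let $n_a$ be its dimension and $\ba$ the opposite port. Let $V_a\in\{V_\ell,V_\ell\T\}$ be the map from $a$ to $\ba$. Let $t_a$ be the signal at $a$ when $w=w^0$, rescaled so that $\|t_a\|^2=n_a$. We condition on these true signals, the singular values and the labels, and call them the \emph{side information}. The links are then independent Haar matrices subject to $V_at_a=t_\ba$.

\paragraph{ML-VAMP and its State Evolution.}
Fix step sizes $\gamma_a>0$. Given inputs $\rho_a$, each layer computes estimates $v_a$ at its ports by minimizing its penalty plus $\sum_a\frac{\gamma_a}2\|v_a-\rho_a\|^2$. For the first layer this is $\prox_{f_{\rm in}/\gamma_a}$. For a constraint $v_b=sv_a$ it is
\begin{equation}\label{eq:linear}
v_a=\frac{\gamma_a\rho_a+s\gamma_b\rho_b}{\gamma_a+s^2\gamma_b}.
\end{equation}
Define the multiplier $q_a$ and the output $h_a$ by
\begin{equation}\label{eq:vq}
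\rho_a=v_a+q_a/\gamma_a,\qquad h_a=v_a-q_a/\gamma_\ba .
\end{equation}
With frozen step sizes, ML-VAMP performs the updates $\rho_\ba\leftarrow V_ah_a(\rho)$. By \eqref{eq:vq}, $\rho$ is a fixed point if and only if $v_\ba=V_av_a$ and $q_\ba=-V_aq_a$ for all $a$. These are the KKT conditions. So, when the proximal problems are strictly convex, fixed points are in bijection with stationary points of \eqref{eq:erm}.

An \emph{SE fixed point} is a choice of $(\gamma_a,m_a,\tau_a)$ with the following property. For inputs $\rho_a=m_at_a+\tau_ag_a$ with independent standard Gaussian vectors $g_a$, the limiting averages over the coordinates of port $a$ satisfy
\begin{equation}\label{eq:se}
\E\,\partial h_a/\partial\rho_a=0,\qquad m_\ba=\E\,t_ah_a,\qquad \tau_\ba^2=\E h_a^2-m_\ba^2 .
\end{equation}
We leave $m_a$ free at every port, whereas \cite{emami} takes the backward messages to be unbiased. When all $\tau_a>0$, we standardize:
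\begin{equation}\label{eq:standard}
r_a=(\rho_a-m_at_a)/\tau_a,\qquad f_a=(h_a-m_\ba t_a)/\tau_\ba .
\end{equation}
The fixed-point equations become $r_\ba=V_af_a(r)$.

\paragraph{General Networks.}
We keep only the following structure. There are $L$ links, $2L$ ports and $n$ \emph{rows}. Row $i$ carries deterministic side information $\xi_i$ in a fixed closed subset of a Euclidean space. For each port, $\xi_i$ includes an indicator $\chi_a\in\{0,1\}$ and a number $t_a$. Vectors at port $a$ live on the $n_a=n_\ba$ rows with $\chi_a=1$ and vanish on the other rows. We have $\|t_a\|^2=n_a$. The matrices $V_a=V_\ba\T$ are independent across links, and Haar subject to $V_at_a=t_\ba$.

A function $f=(f_a)$ acts on rows by $f_a(r)_i=f_a(r_i,\xi_i)$, where $r_i\in\R^{2L}$. It does not depend on $r_b$ when $\chi_b=0$. Define the symmetric orthogonal matrix $\V$ by $(\V x)_\ba=V_ax_a$. We study the solutions of
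\begin{equation}\label{eq:fp}
r=\V f(r).
\end{equation}
For the GLM, $L=3$, and a row is one coordinate of one layer.

\section{Main Result}

\begin{assumption}\label{as:reg}
The empirical law of the $\xi_i$ converges to that of a random variable $\Xi$, and $\nu_a:=\lim n_a/n>0$. The function $f$ and its first two derivatives in $r$ are continuous in $(r,\xi)$. These derivatives are bounded, and $|f(0,\xi)|\le C(1+|\xi|)$.
\end{assumption}

Let $T_a$ be the coordinate $t_a$ of $\Xi$. Let $R_a=\chi_aG_a$, where the $G_a$ are standard normal and independent of each other and of $\Xi$. Write $\partial_b=\partial/\partial r_b$ and
\[
\av{Z}_{ab}=\frac{\E Z}{\sqrt{\nu_a\nu_b}},\qquad (B_{a1},B_{a2},B_{a3})=\big(T_a,R_a,f_a(R,\Xi)\big).
\]
Define matrices of sizes $2L$ and $6L$ by
\[
\sK_{ab}=\av{(\partial_bf_a)^2}_{ab},\qquad \sD_{aj,bk}=\av{B_{aj}\,\partial_bf_a\,B_{bk}}_{ab}.
\]
Let $\Pi$ be the permutation matrix of $a\leftrightarrow\ba$. Let $\sP$ be the permutation matrix of $(a,1)\leftrightarrow(\ba,1)$ and $(a,2)\leftrightarrow(\ba,3)$.

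\begin{assumption}\label{as:se}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Fixed point:} $\av{T_af_a}_{aa}=\av{R_af_a}_{aa}=0$ and $\av{f_a^2}_{aa}=1$ for all $a$.
\item \emph{Stability:} the spectral radius of $\Pi\sK$ is less than one.
\item \emph{Non-degeneracy:} $\sP-\sD$ is invertible.
\end{enumerate}
\end{assumption}

By Stein's lemma, (a) is \eqref{eq:se} in standardized form. Let $\dist(r)$ be the $W_2$ distance between the empirical law of $(r_i,\xi_i)$ and the law of $(R,\Xi)$. For $\vartheta\in\R^{6L}$, define
\[
G_\vartheta(r)_a=r_a-\vartheta_{a1}t_a-\vartheta_{a2}r_a-\vartheta_{a3}f_a(r).
\]
For small $\vartheta$ this is a diffeomorphism that acts on each row separately. We write ``w.h.p.'' for ``with probability tending to one.''

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:se}, there are constants $\varepsilon,C>0$ and $\varrho<1$, and a deterministic sequence $\vartheta_n\to0$, such that the following hold.
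\begin{enumerate}[label=(\alph*)]
\item W.h.p., equation \eqref{eq:fp} has exactly one solution $\widehat r$ with $\dist(\widehat r)\le\varepsilon$. Let $r^{k+1}=\V f(r^k)$, where $r^0$ is an independent standard Gaussian vector. Then for each fixed $k$, w.h.p.\ $\|r^k-\widehat r\|\le C\varrho^k\sqrt n$.
\item On an enlarged probability space there are a vector $g=(g_a)$ with i.i.d.\ $\mathcal N(0,1)$ entries and a random parameter $\widehat\vartheta=\vartheta_n+O_P(n^{-1/2})$ such that
\[
\Prob\big(\widehat r=G_{\widehat\vartheta}^{-1}(g)\big)\to1.
\]
\item For any deterministic set $J$ of $o(n)$ rows, the total variation distance between the laws of $(\widehat r_i)_{i\in J}$ and of the independent rows $(G_{\vartheta_n}^{-1}(g)_i)_{i\in J}$ tends to zero.
\end{enumerate}
\end{theorem}

For the GLM, the parameter $\widehat\vartheta$ only changes the step sizes, means and noise levels. To state the result, take $a=(0,+)$, $b=(1,-)$ and independent standard normals $G,G',G''$. Let $M(s)$ be the $2\times2$ covariance matrix of
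\[
\sqrt{\E(W^0)^2}\,G\qquad\text{and}\qquad
\frac{\gamma_a(m_aG+\tau_aG')+s\gamma_b\big(m_bsG/\sqrt{\E S_{\rm tr}^2}+\tau_bG''\big)}{\gamma_a+s^2\gamma_b}.
\]

\begin{theorem}\label{thm:glm}
In the model of Section~\ref{sec:model}, let $f_{\rm in}$ and $f_{\rm out}(y,\cdot)$ be $C^3$ with uniformly bounded third derivatives. Let the derivatives of $f_{\rm out}$ in its second argument be jointly continuous, with $|f_{\rm out}'(y,0)|\le C(1+|y|)$. Let $(\gamma,m,\tau)$ be an SE fixed point with all $\gamma_a,\tau_a>0$ that satisfies Assumption~\ref{as:se}(b,c) and
\[
\inf f_{\rm in}''>-\gamma_{(0,-)},\qquad \inf f_{\rm out}''>-\gamma_{(2,+)}.
\]
Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item For some $\varepsilon>0$, w.h.p.\ \eqref{eq:erm} has exactly one stationary point $\widehat w$ whose standardized messages satisfy $\dist(r)\le\varepsilon$.
\item There are independent standard Gaussian vectors $g_a$, independent of the side information, with the following property. W.h.p., the estimates in every layer equal the proximal map of that layer, with step sizes $\widehat\gamma_a$, at the inputs $\widehat m_at_a+\widehat\tau_ag_a$. In particular, for $a=(0,-)$,
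\[
\widehat w=\prox_{f_{\rm in}/\widehat\gamma_a}\big(\widehat m_at_a+\widehat\tau_ag_a\big),\qquad t_a=\sqrt p\,w^0/\|w^0\|.
\]
Here $(\widehat\gamma,\widehat m,\widehat\tau)=(\gamma_N,m_N,\tau_N)+O_P(N^{-1/2})$. The centering depends only on the side information and converges in probability to $(\gamma,m,\tau)$.

Let $w^{\rm se}$ be given by the same formula with parameters $(\gamma_N,m_N,\tau_N)$. Then $\|\widehat w-w^{\rm se}\|=O_P(1)$. For any deterministic set of $o(N)$ coordinates, the laws of $\widehat w$ and $w^{\rm se}$ on that set are at total variation distance $o(1)$.
\item Let $\psi$ be bounded and continuous, and let $\Psi(M)=\E\psi(Z)$ for $Z\sim\mathcal N(0,M)$. For every test distribution of Section~\ref{sec:model},
\begin{equation}\label{eq:test}
\mathcal E_{\rm ts}=\E\,\Psi\Big(\sum_{j=1}^pu_j^2\,M(s_{{\rm tr},j})\Big)+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

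Part (a) makes the SE prediction independent of the solver, even without convexity. Any method that returns a stationary point with the SE empirical law returns this same point.

Part (b) shows that the correlation between features, and the coupling of the weights through the data, survive only in finitely many scalars. Coordinate $j$ of $\widehat w-w^{\rm se}$ is $O_P(N^{-1/2})(1+|w_j^0|+|g_j|)$, uniformly in $j$.

Part (c) shows that a test input matters only through the way its energy is spread over the training spectrum. For $u\sim\mathcal N(0,\diag(s_{\rm ts}^2)/p)$, under the assumptions of \cite{emami}, the matrix in \eqref{eq:test} tends to $\E[S_{\rm ts}^2M(S_{\rm tr})]$. This is the form obtained there. In general the matrix remains random.

\paragraph{Remarks on Assumptions.}
Assumption~\ref{as:se} involves only low-dimensional integrals. Condition (c) says that the Jacobian of the SE equations is invertible; see Lemma~\ref{lem:center}. In the strictly convex case there is nothing to check.

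\begin{proposition}\label{prop:convex}
In Theorem~\ref{thm:glm}, suppose $f_{\rm in}''>0$ and $f_{\rm out}''>0$. Then Assumption~\ref{as:se}(b,c) holds at every SE fixed point with positive $\gamma_a,\tau_a$, and $\widehat w$ is the minimizer of \eqref{eq:erm}.
\end{proposition}

The ridge penalty gives $\tau_{(0,+)}=0$, because it makes $V_0$ irrelevant. In that case one takes $p_0$ as the unknown and deletes this link, and also deletes $V_1$ if $s_{\rm tr}$ is constant. Theorem~\ref{thm:main} is then applied to the shorter network.

We assume that an SE fixed point is given. We do not claim that a non-convex stationary point is a global minimizer. Our smoothness conditions exclude the exact $\ell_1$ penalty and the hinge loss.

\section{Conclusions}

At a stable, non-degenerate fixed point, the scalar model of state evolution reproduces the whole estimator once finitely many parameters are allowed to fluctuate. This holds at any depth and without convexity. It replaces an assumption on the convergence of ML-VAMP by two finite-dimensional conditions, and it gives the generalization error under arbitrary mismatch. Non-smooth denoisers and the boundary of the stable region are not covered by our proof.

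\appendix

\section{Preliminaries}\label{app:prelim}

A deterministic sequence $r=r(n)$ is \emph{typical} if $\dist(r)\to0$. Along such a sequence, row averages of continuous functions of quadratic growth converge. Also, $|r_i|^2+|\xi_i|^2$ is uniformly integrable over the rows. An estimate that holds along every typical subsequence holds uniformly on
\[
\mathcal T_n=\{r:\dist(r)\le\eta_n\},
\]
for any $\eta_n\to0$. We take $\eta_n$ to decrease so slowly that $\eta_n\sqrt n\to\infty$ and a standard Gaussian $g$ has $\dist(g)\le\eta_n/2$ w.h.p. Constants $C,c>0$ and $\varrho<1$ may change from line to line. They do not depend on the typical sequence. The standard Gaussian density in any dimension is denoted by $\varphi$.

\subsection{Centering at finite size}

For small $\vartheta$, define $f^\vartheta$ by
\[
f_a^\vartheta(G_\vartheta(r))=(1-\vartheta_{\ba2})f_a(r)-\vartheta_{\ba3}r_a-\vartheta_{\ba1}t_a .
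\]

\begin{lemma}\label{lem:center}
The vector $r$ solves \eqref{eq:fp} if and only if $r'=G_\vartheta(r)$ solves $r'=\V f^\vartheta(r')$. There is $\vartheta_n\to0$ such that, for standard Gaussian $g$ and all large $n$,
\begin{equation}\label{eq:centered}
\E\,t_a\T f_a^{\vartheta_n}(g)=\E\,g_a\T f_a^{\vartheta_n}(g)=0,\qquad \E\|f_a^{\vartheta_n}(g)\|^2=n_a .
\end{equation}
\end{lemma}

\begin{proof}
With $F=r-\V f(r)$, we have $(r'-\V f^\vartheta(r'))_a=(1-\vartheta_{a2})F_a+\vartheta_{a3}(\V F)_a$. For small $\vartheta$ this is an invertible linear function of $F$, which proves the first claim.

For the second, consider the map
\[
\vartheta\mapsto n_a^{-1}\,\E\Big(t_a\T f^\vartheta_a(g),\ g_a\T f^\vartheta_a(g),\ \tfrac12(\|f_a^\vartheta(g)\|^2-n_a)\Big)_a .
\]
By Assumption~\ref{as:reg} it converges in $C^1$ near $0$. The limit vanishes at $0$. The derivative of $f_a^\vartheta$ at $0$ in the direction $\vartheta$ is
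\[
\sum_{b,k}\vartheta_{bk}B_{bk}\,\partial_bf_a-\sum_j(\sP\vartheta)_{aj}B_{aj}.
\]
So the limiting Jacobian is $\sD-\sP$, conjugated by $\diag(\sqrt{\nu_a})$. It is invertible, and the inverse function theorem gives zeros $\vartheta_n\to0$.
\end{proof}

Until the end of Appendix~\ref{app:main}, we write $f$ for $f^{\vartheta_n}$ and take $\vartheta_n=0$. These functions satisfy the bounds of Assumption~\ref{as:reg} uniformly in $n$. They converge locally uniformly, with two derivatives, to the original $f$, so all limiting matrices are unchanged.

The conclusions transfer back. Indeed, a map $G_{\vartheta'}$ built from $f^{\vartheta_n}$, composed with the original $G_{\vartheta_n}$, equals the original $G_\vartheta$ for some $\vartheta=\vartheta_n+O(|\vartheta'|)$. The change of variables moves vectors of norm $O(\sqrt n)$, and each iterate $r^k$, by $o(\sqrt n)$.

\subsection{Two auxiliary matrices}

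Let $\sU$ be the $2L\times L$ incidence matrix of ports and links, so that $\sU\sU\T=I+\Pi$. Put
\[
\sC_{ab}=\av{\partial_bf_a\,\partial_af_b}_{ab},\qquad \sH=\Pi-\sC,\qquad \sW=\sU\T\sH^{-1}\sU .
\]
Thus $I+\sC=\sU\sU\T-\sH$. For a submersion $\Phi$, we write $\delta(\Phi(x))\,dx$ for surface measure on $\{\Phi=0\}$ divided by the normal Jacobian of $\Phi$. The usual rules for such measures follow from the coarea formula.

\begin{lemma}\label{lem:W}
The spectral radius of $\Pi\sC$ is less than one, $\sH$ is invertible, and $\sW\succ0$. For $x\in\R^L$,
\begin{equation}\label{eq:gauss}
\int e^{v\T\sH v/2}\,\delta(\sU\T v-x)\,dv=\frac{(2\pi)^{L/2}}{\sqrt{|\det\sH|\det\sW}}\;e^{x\T\sW^{-1}x/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|\sC_{ab}|\le\sqrt{\sK_{ab}\sK_{ba}}$. Cauchy--Schwarz over paths gives $|(\Pi\sC)^k_{ab}|^2\le(\Pi\sK)^k_{ab}(\Pi\sK\T)^k_{ab}$. Since $\Pi\sK\T$ and $\Pi\sK$ have the same spectrum, the first claim follows. Hence $\Pi-s\sC$ is invertible for $s\in[0,1]$, and $\sH$ has the signature $(L,L)$ of $\Pi$.

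Let $S_a=R_af_a-\partial_af_a$. Two Gaussian integrations by parts give $\av{S_aS_b}_{ab}=(I+\sC)_{ab}$, so $I+\sC\succeq0$. For $v\in\ker\sU\T$ we have $\sH v=-(I+\sC)v$. As $\sH$ is invertible, it is negative definite on this $L$-dimensional space. It is therefore positive definite on the $\sH$-orthogonal complement $\sH^{-1}\sU\R^L$. This says that $\sW\succ0$.

Write $v=\sH^{-1}\sU\sW^{-1}x+v'$ with $v'\in\ker\sU\T$, and parametrize $v'$ by one entry per link. This change of variables has determinant $\pm1$. It turns $\sH$ into $\sW^{-1}\oplus(-\sH')$, where $\sH'\succ0$ and $\det\sH'=|\det\sH|\det\sW$. Integrating over $v'$ gives \eqref{eq:gauss}.
\end{proof}

\subsection{Statistics and constraints}

Let $\D=\D(r)$ be the Jacobian of $r\mapsto f(r)$, with blocks $\D_{ab}$. Define
\[
b_a=\frac{t_a\T r_a}{\sqrt{n_a}},\qquad c_a=\frac{\|r_a\|^2-n_a}{2\sqrt{n_a}},\qquad
e_a=\frac{r_a\T f_a}{\sqrt{n_a}},\qquad d_a=\frac{\tr\D_{aa}}{\sqrt{n_a}} .
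\]
Choose one port $a(\ell)$ on each link, and set $\bar e_\ell=e_{a(\ell)}$. At a solution of \eqref{eq:fp},
\begin{equation}\label{eq:frames}
V_a\,[\,t_a,\ r_a,\ f_a\,]=[\,t_\ba,\ f_\ba,\ r_\ba\,].
\end{equation}
So the two Gram matrices agree. We write this as $\Gamma(r)=0$, where $\Gamma$ has the $5L$ components
\[
\Gamma_{a1}=\frac{t_\ba\T r_\ba-t_a\T f_a}{\sqrt{n_a}},\qquad
\Gamma_{a3}=\frac{\|r_\ba\|^2-\|f_a\|^2}{2\sqrt{n_a}},\qquad
\Gamma_\ell=e_{a(\ell)}-e_{\overline{a(\ell)}}.
\]
We use the local parameter $\omega_a=(\mu_a,\sigma_a,\kappa_a)=\sqrt{n_a}\,\vartheta_a$, and write $G_\omega$ for $G_\vartheta$. It has $6L$ components, so we add $L$ further constraints:
\[
\Theta(r,\omega)=\lambda+(I+\sW^{1/2})^{-1}z,\qquad \lambda=\sU\T\kappa-\bar e,\qquad z=\bar e-\sU\T\sH^{-1}d .
\]
This choice of $\Theta$ is what makes two densities agree in Lemma~\ref{lem:model}. Put
\[
\Phi_g(\omega)=\big(\Gamma(r),\Theta(r,\omega)\big),\qquad r=G_\omega^{-1}(g).
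\]

\begin{lemma}\label{lem:jac}
Let $g$ be typical. Uniformly over bounded $\omega$, the Jacobian of $\Phi_g$ converges to a constant matrix whose determinant has absolute value $|\det(\sP-\sD)|\sqrt{\det\sW}$. The derivatives of $(b,c,e,d)$ with respect to $\omega$ are bounded.
\end{lemma}

\begin{proof}
We have $\|r-g\|=O(1)$, so $r$ is typical. The derivatives of $r$ with respect to $\mu_a,\sigma_a,\kappa_a$ are $t_a/\sqrt{n_a}$, $r_a/\sqrt{n_a}$ and $f_a/\sqrt{n_a}$, up to errors of norm $O(n^{-1/2})$. All the statistics have gradients of norm $O(1)$. So their derivatives are row averages up to $o(1)$, and they converge.

Denote limiting derivatives in a direction $\dot\omega$ by dots, and let $\lambda_a=\kappa_a+\kappa_\ba-e_a$. By Assumption~\ref{as:se}(a), $\dot e_a=\dot\kappa_a+(\sD\dot\omega)_{a2}$ and
\[
(\dot\Gamma_{a1},\dot\lambda_a,\dot\Gamma_{a3})_a=(\sP-\sD)\dot\omega .
\]
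The passage from $(\lambda_a)_a$ to $(\Gamma_\ell,\lambda_\ell)_\ell$ has determinant $\pm1$. Next, Stein's lemma gives
\[
\av{R_aB_{bk}\partial_bf_a}_{ab}-\av{B_{bk}\partial_a\partial_bf_a}_{ab}=\av{\partial_aB_{bk}\,\partial_bf_a}_{ab}.
\]
The right side is $0$ for $k=1,2$, because $\av{\partial_af_a}_{aa}=0$. It equals $\sC_{ab}$ for $k=3$. Therefore $\dot e-\dot d=(I+\sC)\dot\kappa$.

When $\dot\Gamma=0$ we have $\dot e=\sU(\sU\T\dot\kappa-\dot\lambda)$, and so $\dot d=\sH\dot\kappa-\sU\dot\lambda$. It follows that $\dot z=(\sW-I)\dot\lambda$ and $\dot\Theta=\sW^{1/2}\dot\lambda$. This gives the determinant.
\end{proof}

In particular, for some $\varepsilon_*>0$ and all large $n$, $\Gamma$ is a submersion on $\{\dist<\varepsilon_*\}$. We take $\varepsilon_*$ small enough that $t_a,r_a,f_a$ are also linearly independent on this set.

\section{Counting Fixed Points}

For $r$ with $\Gamma(r)=0$, the \emph{planted law} $\Prob_r$ is the law of the Haar matrices conditioned on \eqref{eq:frames}.

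For $Y=[y_1,y_2]\in\R^{n_a\times2}$ and $\|t\|^2=n_a$, consider the five statistics
\[
\mathsf q(Y)=n_a^{-1/2}\Big(t\T y_1,\ t\T y_2,\ \tfrac12(\|y_1\|^2-n_a),\ \tfrac12(\|y_2\|^2-n_a),\ y_1\T y_2\Big).
\]
Let $w_n$ be the product, over the links, of the densities of $\mathsf q(Y)$ for standard Gaussian $Y$. Each factor is an explicit normal density times a Wishart density. By Stirling's formula, $w_n$ converges locally uniformly to the density $w$ of independent centered normals, with variances $1,1,\frac12,\frac12,1$ on each link. Likewise, $1/w_n=e^{o(n)}$ at arguments of size $o(\sqrt n)$.

\begin{lemma}\label{lem:KR}
For measurable $Z(r,\V)\ge0$ that vanishes unless $\dist(r)<\varepsilon_*$,
\[
\E\sum_{r=\V f(r)}Z(r,\V)=\int\E_r\big[\,|\det(I-\V\D)|\,Z\,\big]\,\frac{\varphi(r)\,\delta(\Gamma(r))}{w_n(b,c,\bar e)}\,dr .
\]
\end{lemma}

\begin{proof}
On each link, \eqref{eq:fp} reads $Y=V_aY'$, with $Y=[f_\ba,r_\ba]$ and $Y'=[r_a,f_a]$. The residual $Y-V_aY'$ is an orthogonal transformation of the corresponding part of $F=r-\V f(r)$.

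As coordinates for $Y$, use $\mathsf q(Y)$ and the orthonormal $2$-frame in $t_\ba^\perp$ given by Gram--Schmidt. Rotational invariance gives $\varphi(Y)\,dY=w_{n,\ell}(\mathsf q)\,d\mathsf q\,d(\text{frame})$, where the frame has the uniform probability law. In these coordinates, $F=0$ consists of $\Gamma(r)=0$ and the equality of the frames. The first condition is a submersion in $r$, and the second is a submersion in $\V$. Thus $\{F=0\}$ is a manifold of the same dimension as the space of $\V$. By Sard's theorem, almost surely all solutions with $\dist(r)<\varepsilon_*$ have $\det(I-\V\D)\neq0$.

Now integrate $Z\,|\det(I-\V\D)|\,\delta(F)\,dr\,d\V$ in both orders. Integrating over $r$ first gives the left side. In the coordinates above, $\delta(F)$ equals $\delta(\Gamma)\prod_\ell\varphi(Y)/w_n$ times the delta measures of the frames. The image of a fixed frame under $V_a$ is uniform. So integrating the latter measures over $\V$ gives $\E_r$. Finally, on $\{\Gamma=0\}$ we have $\varphi(Y)=\varphi(r_a)\varphi(r_\ba)$ and $\mathsf q(Y)=(b_a,b_\ba,c_a,c_\ba,\bar e_\ell)$.
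\end{proof}

\section{Analysis of the Planted Model}

In this appendix $r$ is typical, $\Gamma(r)=0$, and probabilities refer to $\Prob_r$. Let $\B$ be the matrix with the $6L$ columns $t_a/\sqrt{n_a}$, $r_a/\sqrt{n_a}$, $f_a/\sqrt{n_a}$. Then $\B\T\B\to I$, $\B\T\D\B\to\sD$, and
\[
\V=\B\sP(\B\T\B)^{-1}\B\T+\V_\perp .
\]
The matrix $\V_\perp$ vanishes on the range of $\B$. On the orthogonal complement it consists of independent Haar matrices of sizes $n_a'=n_a-3$ and their transposes. The matrix $\D$ is deterministic and bounded, with $\tr\D_{aa}=o(n)$.

We use the following concentration inequality \cite[Theorem 5.17]{meckes}. On each connected component of a product of orthogonal groups of sizes at least $n'$, a function that is $1$-Lipschitz for the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-(n'-2)s^2/24}$. Here there are $2^L$ components, all of equal probability.

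\subsection{Products of the linearized map}

The next lemma is an inequality of Haagerup type \cite{haagerup}. Such bounds are usually transferred to matrices by strong asymptotic freeness \cite{collins}. We give a direct proof that allows unequal widths. It reveals the matrices one vector at a time, as in \cite{lu}.

\begin{lemma}\label{lem:words}
There are $C$ and $\varrho<1$ such that for every fixed $k\ge0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|(\V_\perp\D)^k\|\le C\varrho^k$ w.h.p.;
\item $x\T(\V_\perp\D)^k\V_\perp y\to0$ in probability, for any deterministic bounded vectors $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a computation that multiplies $O(\log^2n)$ adaptively chosen vectors by $\V_\perp$, one port at a time. Split each vector into a part on which $\V_\perp$ is already known and a multiple of a unit vector $x_j$ orthogonal to the known subspace. The image $u_j=\V_\perp x_j$ is uniform on the unit sphere of the unexplored subspace at the opposite port, say $b$. Generate it by projecting and normalizing a fresh vector $g_j\sim\mathcal N(0,I/n_b)$. We then also know that $\V_\perp u_j=x_j$.

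The vectors $x_j,u_j$ together are orthonormal. With $\A=\sum_ju_jx_j\T$, the computation is unchanged if $\V_\perp$ is replaced by $\A+\A\T$.

W.h.p., $\|u_j-g_j\|\le n^{-1/3}$ for all $j$. For any fixed finite list of deterministic bounded matrices $Y$, Chebyshev's inequality shows that w.h.p.\ all $g_j\T Yg_{j'}$ are within $n^{-1/3}$ of their means. Consequently $\|\A\T\D\A\|=o(1)$ and, uniformly in $v$,
\[
\|(\D\A v)_a\|^2\le\sum_b\frac{\|\D_{ab}\|_F^2}{n_b}\,\|v_{\bar b}\|^2+o(1)\|v\|^2 .
\]
The limiting matrix in this recursion is similar to $\sK\Pi$. Hence $\|(\D\A)^j\|\le C\varrho^j+o(1)$ for fixed $j$. The same holds for $\D\T\A$, with $\sK\T$ in place of $\sK$.

Expand $((\A+\A\T)\D)^k$. Terms containing $\A\T\D\A$ are $o(1)$. The remaining terms are $(\A\D)^j(\A\T\D)^{k-j}$ for $0\le j\le k$. After increasing $\varrho<1$, we get
\begin{equation}\label{eq:fock}
\|((\A+\A\T)\D)^k\|\le C\varrho^k\quad\text{w.h.p.}
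\end{equation}

For (i), let $Q=(\V_\perp\D)^k$ and $s=\lceil\log^2n\rceil$. Apply the construction to the computation of $(Q\T Q)^sx_0$, where $x_0$ is an independent Gaussian vector. By \eqref{eq:fock}, the result has norm at most $(C\varrho^k)^{2s}\|x_0\|$. W.h.p., the component of $x_0$ along the top right singular vector of $Q$ is at least $\|x_0\|/n$ in absolute value. Thus $\|Q\|\le n^{1/(2s)}C\varrho^k$, and $n^{1/(2s)}\to1$.

For (ii), apply the construction to $(\V_\perp\D)^k\V_\perp y$. Every non-negligible term of the expansion begins with $\A$ or ends with $\A\T$. Since $x,y$ are deterministic, $\|\A\T x\|$ and $\|\A\T y\|$ tend to zero in probability.
\end{proof}

\subsection{The planted point is isolated}

\begin{lemma}\label{lem:iso}
There are $C,\varepsilon_0>0$ such that the following hold w.h.p.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\det(I-\V_\perp\D)>0$ and $\|(I-\V_\perp\D)^{-1}\|\le C$.
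\item $|\det(I-\V\D)|=(|\det(\sP-\sD)|+o(1))\det(I-\V_\perp\D)$.
\item No other solution of \eqref{eq:fp} lies within distance $\varepsilon_0\sqrt n$ of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:words}(i), a fixed power of $\V_\perp\D$ has norm at most $1/2$ w.h.p. This gives (i). It also shows that the series
\[
Q_\perp=\sum_{k\ge0}(\V_\perp\D)^k\V_\perp
\]
converges geometrically, and that $(I-\V_\perp\D)^{-1}=I+Q_\perp\D$. By Lemma~\ref{lem:words}(ii), $\B\T\D(I+Q_\perp\D)\B\to\sD$ in probability. The matrix determinant lemma now gives (ii).

By the Woodbury formula and Assumption~\ref{as:se}(c),
\[
Q:=(I-\V\D)^{-1}\V=Q_\perp+(\B+Q_\perp\D\B)\,Y
\]
for a matrix $Y$ with $\|Y\|\le C$. Let $P_J$ be the projection onto a set $J$ of rows. We claim that for every $\eta>0$ there is $\varepsilon'>0$ such that, w.h.p.,
\begin{equation}\label{eq:sparse}
\max_{|J|\le\varepsilon'n}\|P_JQP_J\|\le\eta .
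\end{equation}

To prove this, truncate the series for $Q_\perp$ at a length depending on $\eta$. A bilinear form of a remaining term, evaluated at bounded vectors, is a Lipschitz function of the Haar matrices. By Lemma~\ref{lem:words}(ii), its mean on each component is $o(1)$, uniformly over the vectors. So it exceeds any fixed level with probability at most $e^{-cn}$. The unit vectors supported on at most $\varepsilon'n$ rows have $1/4$-nets of total size $e^{C\varepsilon'\log(1/\varepsilon')n}$. For small $\varepsilon'$, a union bound therefore controls $P_JQ_\perp P_J$ and $P_JQ_\perp\D\B$. Uniform integrability controls $P_J\B$. This proves \eqref{eq:sparse}.

Now let $r+x$ be another solution, with $\|x\|\le\varepsilon_0\sqrt n$. Then $x=Q\Delta x$, where $\Delta=\int_0^1\D(r+sx)\,ds-\D(r)$. This matrix is bounded and block diagonal over the rows, and $\|\Delta\|_F\le C\varepsilon_0\sqrt n$. For small $\varepsilon_0$, at most $\varepsilon'n$ of its blocks have norm above $\eta$. By \eqref{eq:sparse}, $\|\Delta Q\Delta\|\le C\eta$. For small $\eta$ this gives $\|(Q\Delta)^2\|<1$, so $x=0$.
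\end{proof}

\subsection{The iteration finds the planted point}

\begin{lemma}\label{lem:home}
Let $r^k$ be the iteration of Theorem~\ref{thm:main}(a). There are $C_1$, $\varrho<1$ and $c_k>0$ such that, for each fixed $k$ and all large $n$,
\[
\Prob_r\big(\|r^k-r\|>C_1\varrho^k\sqrt n\big)\le e^{-c_kn}.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Modify the iteration to $r^{k+1}=\V x^k$, where $x^k=\sqrt{1-\eta^2}f(r^k)+\eta\zeta^k$ and the $\zeta^k$ are fresh standard Gaussian vectors. W.h.p.\ this changes $r^k$ by at most $C_k\eta\sqrt n$. Call $f(r),x^0,x^1,\dots$ the queries, and call $r,r^1,r^2,\dots$ the responses. Reveal the responses one port at a time.

We claim that the rows of all these vectors converge jointly in $W_2$, in probability. In the limit, the responses at port $a$ are $\chi_a$ times jointly Gaussian standard normals. These normals are independent across ports, and independent of $\Xi$, of the initialization and of the $\zeta^k$.

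Suppose the claim holds so far. A query at $a$ is then, in the limit, a multiple of $f_a(R',\Xi)$ plus independent noise, where $(R',\Xi)$ has the law of $(R,\Xi)$. The conditional mean of any response at $a$, given $(R',\Xi)$, is a multiple of $R'_a$. By Assumption~\ref{as:se}(a), every query at $a$ is thus orthogonal in the limit to $T_a$ and to every response at $a$.

The matrix $V_a$ is known on the span of $t_a$, the responses at $a$ and the earlier queries at $a$. It is Haar on the complement. The limiting Gram matrix of these vectors is invertible: each new query contains fresh noise, and the responses at $a$ have the Gram matrix of the queries at $\ba$. So the projection of a new query onto this span is a fixed linear combination of earlier queries, up to $o_P(\sqrt n)$. The new response is the same combination of earlier responses at $\ba$, plus a multiple of a fresh Gaussian vector, up to $o_P(\sqrt n)$. Its variance is one because $V_a$ preserves norms. This proves the claim.

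Let $G,G'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations $s_b$. The Hermite expansion and the inequality $1-\prod_bs_b^{k_b}\le\sum_bk_b(1-s_b)$ give
\[
\E(f_a(G,\xi)-f_a(G',\xi))^2\le\sum_b\E(\partial_bf_a(G,\xi))^2\;\E(G_b-G'_b)^2 .
\]
Hence the limits $y_a^k=\lim\|r_a^k-r_a\|^2/n_a$ satisfy
\[
y^{k+1}_\ba\le\sum_b\sqrt{\nu_b/\nu_a}\,\sK_{ab}\,y^k_b+C\eta .
\]
Let $\eta\to0$ and use Assumption~\ref{as:se}(b). For the unmodified iteration we get $\|r^k-r\|\le C\varrho^k\sqrt n$ w.h.p.

Finally, project $r^0$ onto a ball of radius $C\sqrt n$. This changes it with exponentially small probability. Then $\|r^k-r\|/\sqrt n$ is $C_k$-Lipschitz in the Haar matrices and in $r^0/\sqrt n$. Concentration in both variables gives the lemma with $C_1=2C$.
\end{proof}

\section{The Expected Determinant}

\begin{lemma}\label{lem:det}
Let $r$ be typical with $\Gamma(r)=0$. Then $\E_r\det(I-\V\D)^2\le e^{o(n)}$.

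Suppose also that $d=d(r)$ is bounded. Let $\Omega_n$ be events of probability tending to one on which Lemma~\ref{lem:iso}(i,ii) holds. They may depend on $r^0$. Then
\[
\E_r\big[|\det(I-\V\D)|;\Omega_n\big]=(1+o(1))\,\frac{|\det(\sP-\sD)|}{\sqrt{|\det\sH|}}\;e^{-d\T\sH^{-1}d/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: removing the absolute value.} Let $Y=\prod_i\max(s_i,1/C)$, where the $s_i$ are the singular values of $I-\V_\perp\D$ and $C$ is from Lemma~\ref{lem:iso}(i). We always have $|\det(I-\V_\perp\D)|\le Y$. On the event of that lemma, $\det(I-\V_\perp\D)=Y$. The function $\log Y$ is $O(\sqrt n)$-Lipschitz in the Haar matrices. By concentration, on each component,
\begin{equation}\label{eq:ui}
\E_rY^2\le C\,(\operatorname{median}Y)^2 .
\end{equation}
W.h.p., $\log Y=-\sum_{k\ge1}\tr(\V_\perp\D)^k/k$, which is $o_P(n)$ by Lemma~\ref{lem:words}. Interlacing of singular values gives $|\det(I-\V\D)|\le CY$. Together with \eqref{eq:ui}, this proves the first claim.

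By \eqref{eq:ui} and Cauchy--Schwarz, $\E_r[Y;\Omega_n^c]=o(\E_r[Y;\Omega_n])$. In view of Lemma~\ref{lem:iso}(ii), it remains to show that
\begin{equation}\label{eq:Edet}
\E_r\det(I-\V_\perp\D)=|\det\sH|^{-1/2}e^{-d\T\sH^{-1}d/2}+o(1).
\end{equation}
We may assume that $d$ converges.

\emph{Step 2: an exact formula.} Work in orthonormal bases of the complement of the range of $\B$, chosen port by port. Let $\widetilde\D$ be the compression of $\D$ to this space. By Cauchy--Binet,
\[
\det(I-\V_\perp\D)=\sum_{|S|=|S'|}(-1)^{|S|}\det(\V_\perp)_{SS'}\,\det\widetilde\D_{S'S}.
\]
The law of $\V_\perp$ is invariant under conjugation by diagonal sign matrices. So only terms with $S=S'$ have nonzero mean. Such a minor vanishes unless $S$ has the same number $k_\ell$ of indices at both ports of each link $\ell$. In that case, link $\ell$ contributes $(-1)^{k_\ell}$ times the square of a $k_\ell\times k_\ell$ minor of a Haar matrix. This square has mean $1/\binom{n'_\ell}{k_\ell}$. Therefore
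\begin{equation}\label{eq:series}
\E_r\det(I-\V_\perp\D)=\sum_{k}A_{n,k}\prod_\ell\frac{(-n'_\ell)^{k_\ell}}{\binom{n'_\ell}{k_\ell}} .
\end{equation}
Here $A_{n,k}$ is the coefficient of $\prod_\ell(x_{a(\ell)}x_{\overline{a(\ell)}})^{k_\ell}$ in
\[
P_n(x)=\det\big(I+\diag(x_a/\sqrt{n'_a})\,\widetilde\D\big).
\]
Expanding the logarithm shows that $P_n(x)\to P(x)=\exp(x\T d-x\T\sC x/2)$, locally uniformly on $\mathbb C^{2L}$. So the $k$th term of \eqref{eq:series} tends to $A_k\prod_\ell(-1)^{k_\ell}k_\ell!$, where $A_k$ is the corresponding coefficient of $P$.

\emph{Step 3: domination.} By stability, there are $y_a>0$ and $\varrho<1$ such that, for large $n$,
\[
\sum_b\|\widetilde\D_{ab}\|_F^2\,y_b/n'_a\le\varrho\,y_\ba .
\]
Conjugate the matrix defining $P_n$ by $\diag(\sqrt{y_a})$. Block row $a$ then has squared Frobenius norm at most $n'_a+C|x_a|+\varrho|x_a|^2y_\ba/y_a$. Apply Hadamard's inequality, and the AM--GM inequality within each block row. On the torus $|x_a|^2=u_\ell\,y_a/y_\ba$, where $\ell$ is the link of $a$, this gives
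\[
|P_n(x)|\le C\prod_\ell(1+\varrho'u_\ell/n'_\ell)^{n'_\ell}
\]
for a fixed $\varrho'\in(\varrho,1)$ and all $u_\ell>0$. For $0\le k\le m$, Stirling's formula gives
\[
\inf_{u>0}u^{-k}(1+\varrho'u/m)^m=\Big(\frac{\varrho'}m\Big)^k\frac{m^m}{k^k(m-k)^{m-k}}\le3\sqrt{k+1}\,\Big(\frac{\varrho'}m\Big)^k\binom mk .
\]
By Cauchy's estimate, the $k$th term of \eqref{eq:series} is at most $C\prod_\ell\sqrt{k_\ell+1}\,\varrho'^{\,k_\ell}$ in absolute value. We may therefore pass to the limit in the sum.

\emph{Step 4: evaluation.} By Step 3, the series $\sum_kA_k\prod_\ell(-s^2)^{k_\ell}k_\ell!$ is analytic in a neighborhood of the disc $|s|\le1$. On each link put $(x_a,x_\ba)=(\mathrm i\zeta_\ell,\mathrm i\bar\zeta_\ell)$, with independent standard complex normals $\zeta_\ell$. Then $\E x_a^jx_\ba^k=(-1)^kk!\,1_{\{j=k\}}$ and $\E xx\T=-\Pi$. For small $s$, the series therefore equals
\[
\E P(sx)=\det(I-s^2\Pi\sC)^{-1/2}\exp\Big(-\tfrac{s^2}2\,d\T(\Pi-s^2\sC)^{-1}d\Big).
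\]
By Lemma~\ref{lem:W}, the right side is also analytic near the closed disc. Setting $s=1$ gives \eqref{eq:Edet}.
\end{proof}

\section{A Gaussian Model with the Same Density}

Lemmas~\ref{lem:KR} and~\ref{lem:det} lead to the measure
\[
\mathfrak m(dr)=\frac{|\det(\sP-\sD)|}{\sqrt{|\det\sH|}}\;\frac{e^{-d\T\sH^{-1}d/2}}{w(b,c,\bar e)}\;\varphi(r)\,\delta(\Gamma(r))\,dr .
\]
Let $\mathcal T_n^K$ be the set of $r\in\mathcal T_n$ with $\Gamma(r)=0$ and $|(b,c,e,d)|\le K$. For standard Gaussian $g$, let $\omega(g)$ be a zero of $\Phi_g$ of least norm, and let $r(g)=G_{\omega(g)}^{-1}(g)$.

\begin{lemma}\label{lem:model}
The zero $\omega(g)$ exists w.h.p.\ and is $O_P(1)$. For every $\eta>0$ there is $K$ such that, for large $n$ and uniformly over Borel sets $S$,
\[
\Prob(r(g)\in S)\le(1+o(1))\,\mathfrak m(S\cap\mathcal T_n^K)+\eta .
\]
\end{lemma}

\begin{proof}
At $r=g$, the statistics $b,c,e,d,\Gamma$ have mean zero, by \eqref{eq:centered} and Stein's lemma. They have bounded variance, by the Gaussian Poincar\'e inequality. So $\Phi_g(0)=O_P(1)$. By Lemma~\ref{lem:jac} and the inverse function theorem, there are $K_0,K$ such that $|\omega(g)|\le K_0$ and $r(g)\in\mathcal T_n^K$ with probability at least $1-\eta$.

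For typical $r$ and bounded $\omega$, we have
\begin{align*}
\log\frac{\varphi(G_\omega r)}{\varphi(r)}&=\mu\T b+\sum_a\sigma_a(2c_a+\sqrt{n_a})+\kappa\T e-\tfrac12|\omega|^2+o(1),\\
\log\det\partial_rG_\omega&=-\sum_a\sigma_a\sqrt{n_a}-\kappa\T d-\tfrac12|\sigma|^2-\tfrac12\kappa\T\sC\kappa+o(1).
\end{align*}
The first line follows by expanding the square. The second is the expansion of $\log\det$ to second order, using $\tr\D_{aa}=o(n)$. Their sum is $E(r,\omega)+o(1)$, where
\begin{equation}\label{eq:LAN}
E(r,\omega)=\big(\mu\T b-\tfrac12|\mu|^2\big)+\big(2\sigma\T c-|\sigma|^2\big)+\big(\kappa\T(e-d)-\tfrac12\kappa\T(I+\sC)\kappa\big).
\end{equation}

The non-degenerate zeros of $\Phi_g$ are counted by $|\det\partial_\omega\Phi_g|\,\delta(\Phi_g)\,d\omega$. Integrate against $\varphi(g)\,dg$ and substitute $g=G_\omega(r)$. By Lemma~\ref{lem:jac}, the probability that $|\omega(g)|\le K_0$ and $r(g)\in S\cap\mathcal T_n^K$ is at most
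\begin{equation}\label{eq:count}
(1+o(1))\,|\det(\sP-\sD)|\sqrt{\det\sW}\int_{S\cap\mathcal T_n^K}\Big(\int_{\R^{6L}}e^{E}\,\delta(\Theta)\,d\omega\Big)\varphi(r)\,\delta(\Gamma)\,dr .
\end{equation}

We compute the inner integral. The integrals over $\mu_a$ and $\sigma_a$ are $\sqrt{2\pi}\,e^{b_a^2/2}$ and $\sqrt\pi\,e^{c_a^2}$. These are the reciprocals of the corresponding factors of $w$.

For the integral over $\kappa$, put $v=\kappa-\sH^{-1}d$. On $\{\Gamma=0\}$ we have $e=\sU\bar e$, so the last bracket in \eqref{eq:LAN} equals
\[
\tfrac12|\bar e|^2-\tfrac12d\T\sH^{-1}d-\tfrac12|\lambda|^2+\tfrac12v\T\sH v .
\]
The constraint $\Theta=0$ fixes $\lambda$ as a function of $r$. It also gives $\sU\T v=\lambda+z=-\sW^{1/2}\lambda$. By \eqref{eq:gauss}, the integral over $v$ produces $e^{|\lambda|^2/2}$, which cancels the term $-\frac12|\lambda|^2$. The integral over $\kappa$ is thus
\[
\frac{(2\pi)^{L/2}e^{|\bar e|^2/2}}{\sqrt{|\det\sH|\det\sW}}\;e^{-d\T\sH^{-1}d/2}.
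\]
Hence \eqref{eq:count} equals $(1+o(1))\,\mathfrak m(S\cap\mathcal T_n^K)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Existence and part (b).}
Take $\varepsilon_0$ from Lemma~\ref{lem:iso}, and $C_1,\varrho$ from Lemma~\ref{lem:home}. Fix $k_0$ with $2C_1\varrho^{k_0}<\varepsilon_0$. Call a solution of \eqref{eq:fp} \emph{good} if it lies within $C_1\varrho^{k_0}\sqrt n$ of $r^{k_0}$ and no other solution lies within $\varepsilon_0\sqrt n$ of it. By the triangle inequality there is at most one good solution. Call it $\widehat r$ when it exists.

By Lemmas~\ref{lem:iso} and~\ref{lem:home}, $r$ is good with $\Prob_r$-probability $1-o(1)$, uniformly on $\mathcal T_n^K$. Since at most one point is counted, Lemmas~\ref{lem:KR} and~\ref{lem:det} give
\[
\Prob(\widehat r\text{ exists and lies in }S)\ge(1-o(1))\,\mathfrak m(S\cap\mathcal T_n^K),
\]
uniformly in $S$. Combine this with Lemma~\ref{lem:model} and let $\eta\to0$. We obtain
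\[
\sup_S\Big[\Prob(r(g)\in S)-\Prob(\widehat r\text{ exists and lies in }S)\Big]\to0 .
\]
Taking $S$ to be the whole space shows that $\widehat r$ exists w.h.p. The same bound then shows that the laws of $\widehat r$ and $r(g)$ are at total variation distance $o(1)$. A maximal coupling makes them equal w.h.p. Since $\omega(g)=O_P(1)$, this proves (b).

\paragraph{Uniqueness and part (a).}
We first show that
\begin{equation}\label{eq:area}
\int_{\mathcal T_n}\varphi(r)\,\delta(\Gamma(r))\,dr\le e^{o(n)} .
\end{equation}
In $\Phi_g$, replace $\Theta$ by the linear function of $\omega$ that has the same limiting derivative. For typical $g$, the resulting map is injective on the unit ball, by Lemma~\ref{lem:jac}. So it has at most one zero there. Count these zeros as in \eqref{eq:count}, restricting to $r\in\mathcal T_n$ and $|\omega|\le1$. On this set $E(r,\omega)=o(\sqrt n)$, and \eqref{eq:area} follows.

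Fix $k$. Let $Z_n(\varepsilon)$ be the number of solutions with $\dist(r)\le\varepsilon$ and $\|r-r^k\|>C_1\varrho^k\sqrt n$. Apply Lemma~\ref{lem:KR} and Cauchy--Schwarz. Lemma~\ref{lem:home}, the first claim of Lemma~\ref{lem:det}, the bound $1/w_n=e^{o(n)}$ and \eqref{eq:area} give
\[
\E Z_n(\eta_n)\le e^{-c_kn/2+o(n)} .
\]
This holds however slowly $\eta_n\to0$. By a diagonal argument, there is $\varepsilon_k'>0$ with $\E Z_n(\varepsilon_k')\le e^{-c_kn/4}$ for large $n$.

By (b), $\dist(\widehat r)\to0$ in probability. Hence $\|\widehat r-r^k\|\le C_1\varrho^k\sqrt n$ w.h.p., for each $k$. Now take $\varepsilon=\varepsilon'_{k_0}$. W.h.p., every solution with $\dist(r)\le\varepsilon$ lies within $2C_1\varrho^{k_0}\sqrt n<\varepsilon_0\sqrt n$ of $\widehat r$. Since $\widehat r$ is good, such a solution equals $\widehat r$. This proves (a).

\paragraph{Part (c).}
Let $y$ be the array that equals $r(g)$ on $J$ and $g$ outside $J$. It suffices to show that $y$ is asymptotically standard Gaussian in total variation. Restrict to the event that $g\in\mathcal T_n$ and $|\omega(g)|\le K_0$.

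Given $y$, the parameter $\omega(g)$ solves $(\Gamma,\Theta)=0$, where $r=y$ on $J$ and $r=G_\omega^{-1}(y)$ outside $J$. By uniform integrability, the rows of $J$ contribute $o(1)$ to the Jacobian in Lemma~\ref{lem:jac}. So this equation has the same limiting Jacobian as $\Phi_g$, and it has at most one solution in the ball. Therefore $g\mapsto y$ is injective on our event. Moreover, $|\det\partial g/\partial y|$ is the determinant of $\partial_rG_\omega$ on the rows $J$, times the ratio of the two Jacobian determinants in $\omega$. This ratio is $1+o(1)$.

The density of $y$ on the image of our event is thus $\varphi(y)e^{E_J+o(1)}$, where $E_J$ is the expansion leading to \eqref{eq:LAN}, summed over $J$ only. Its quadratic terms are $o(1)$, by uniform integrability. Its linear terms are bounded multiples of the sums over $J$ of
\[
t_ar_a/\sqrt{n_a},\qquad (r_a^2-\chi_a)/\sqrt{n_a},\qquad (r_af_a-\partial_af_a)/\sqrt{n_a}.
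\]
At $r=g$ these sums have mean zero and variance $o(1)$. Passing to $r(g)$ changes them by $o(1)$. After discarding an event of probability $o(1)$, the density of $y$ is therefore at most $(1+o(1))\varphi(y)$. Letting $K_0\to\infty$ proves (c). \qed

\section{Application to GLMs}

\paragraph{Proof of Theorem~\ref{thm:glm}.}
Given the preceding layers, each true signal $p_\ell^0$ is uniform on a sphere. By the assumptions of Section~\ref{sec:model} and the Marchenko--Pastur law, the side information therefore converges empirically, in probability. Passing to subsequences, we may condition on it. The scalar proximal maps have derivatives $\gamma/(\gamma+f'')$ and $-\gamma^2f'''/(\gamma+f'')^3$, which are bounded. The maps \eqref{eq:linear} have bounded coefficients. So Theorem~\ref{thm:main} applies to \eqref{eq:standard}. Part (a) follows from the bijection in Section~\ref{sec:vamp}.

By \eqref{eq:vq} and \eqref{eq:standard}, the identity $G_{\widehat\vartheta}(\widehat r)_a=g_a$ is a linear relation among $v_a,q_a,t_a,g_a$. At $\widehat\vartheta=0$ it reads $v_a+q_a/\gamma_a=m_at_a+\tau_ag_a$. Dividing by the coefficient of $v_a$ gives, in general,
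\[
v_a+q_a/\widehat\gamma_a=\widehat m_at_a+\widehat\tau_ag_a,
\]
with parameters that are smooth functions of $\widehat\vartheta$. In each layer, $q$ is a (sub)gradient of the penalty at $v$. So these are the optimality conditions of the proximal problem with step sizes $\widehat\gamma$. That problem is strictly convex for $\widehat\gamma$ near $\gamma$. This proves the identity in (b). The centering $(\gamma_N,m_N,\tau_N)$ is the value of the parameters at $\vartheta_n$. The derivative of coordinate $j$ with respect to the parameters is $O(1+|w_j^0|+|g_j|)$, which gives $\|\widehat w-w^{\rm se}\|=O_P(1)$. The total variation statement follows from Theorem~\ref{thm:main}(c).

For (c), it suffices to treat deterministic sequences $u$ of bounded norm. Write $V_0w^0=\|w^0\|g^0/\|g^0\|$, with $g^0$ standard Gaussian and independent of the $g_a$. By (b) and \eqref{eq:linear}, w.h.p.,
\[
\big(\av{x_{\rm ts},w^0},\av{x_{\rm ts},\widehat w}\big)\T=Z(\widehat\theta),\qquad
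Z(\theta)=\sum_ju_j\,A(s_{{\rm tr},j};\theta)\,\big(g_j^0,\ g_{(0,+),j},\ g_{(1,-),j}\big)\T .
\]
Here $\widehat\theta$ collects the parameters in (b) and the normalizing constants, and it converges in probability to a limit $\theta_*$. The $2\times3$ matrix $A$ is smooth in $\theta$ near $\theta_*$, uniformly in $s$. Each derivative of $Z$ thus has bounded variance. By the Sobolev inequality, the Lipschitz constant of $Z$ near $\theta_*$ is $O_P(1)$. Hence $Z(\widehat\theta)-Z(\theta_*)\to0$ in probability. Finally, $Z(\theta_*)$ is exactly $\mathcal N(0,\sum_ju_j^2M(s_{{\rm tr},j}))$, which proves \eqref{eq:test}. \qed

\paragraph{Proof of Proposition~\ref{prop:convex}.}
By \eqref{eq:vq}, $v_aq_a=Q_a(\rho_a,h_a)$, where
\[
Q_a(\rho,h)=k_a\big(\gamma_a\rho^2+(\gamma_\ba-\gamma_a)\rho h-\gamma_\ba h^2\big),\qquad k_a=\frac{\gamma_a\gamma_\ba}{(\gamma_a+\gamma_\ba)^2}.
\]
Note that $Q_\ba(h,\rho)=-Q_a(\rho,h)$. Let $\dot\rho$ be a perturbation of one row, and let $\dot h=(\partial h)\dot\rho$. Then
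\begin{equation}\label{eq:mono}
\sum_aQ_a(\dot\rho_a,\dot h_a)=\sum_a\dot v_a\dot q_a\ge0 .
\end{equation}
Indeed, the sum is zero in the two constraint layers. In the two end layers it equals $f''\dot v^2$, which is positive unless $\dot\rho=0$.

\emph{Stability.} Take $\dot\rho$ to be the unit vector at port $b$, and average over the rows of that port. Since $\E\,\partial h_b/\partial\rho_b=0$, we get
\[
\sum_ak_\ba\gamma_\ba\,\E(\partial h_a/\partial\rho_b)^2/\nu_b\le k_b\gamma_b ,
\]
where $\E$ is now the average over all rows. The inequality is strict when $b$ belongs to an end layer. So $\Pi\sK$ is diagonally similar to a column-substochastic matrix that loses mass at the end ports. Each constraint layer passes positive mass through to the next link, because its singular values are not identically zero in the limit. An end port is therefore reachable from every port, and the spectral radius is less than one.

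\emph{Non-degeneracy.} Suppose $\sD\omega=\sP\omega$. Put $\dot\rho_a=\tau_a\nu_a^{-1/2}\sum_j\omega_{aj}B_{aj}$. Let $\bar h_a$ be the $L^2$ projection of $\dot h_a$ onto the span of the $B_{aj}$. The permutation $\sP$ defines an isometry between the spans at $a$ and $\ba$. Our equation says that it maps $(\dot\rho_a,\bar h_a)$ to $(\bar h_\ba,\dot\rho_\ba)$. Hence $\sum_a\E Q_a(\dot\rho_a,\bar h_a)=0$, and
\[
\sum_a\E Q_a(\dot\rho_a,\dot h_a)=-\sum_ak_a\gamma_\ba\,\E(\dot h_a-\bar h_a)^2 .
\]
By \eqref{eq:mono}, $\dot h=\bar h$, and $\dot\rho=0$ in both end layers. The first fact implies that $\dot v$ has the same $L^2$ norm at opposite ports, and so does $\dot q$. Then $\dot v=0$ propagates forward from the first layer through the constraints, and $\dot q=0$ propagates backward from the last layer. Thus $\dot\rho=0$ everywhere, and $\omega=0$.

Finally, \eqref{eq:erm} is strictly convex, so its stationary point is its minimizer. \qed

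\end{document}
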